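\documentclass[11pt]{article}

\usepackage{fullpage,amsfonts,amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\title{On the Least Risk of Incentive Compatible\\ Reward Sharing in Mining Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\maketitle
\noindent\rule[0.5ex]{1\columnwidth}{1pt}
\begin{abstract}
A mining pool should insure its members and induce them to report their shares at once. We determine how far both aims can be met in a single pool with fixed computing power, by budget balanced schemes whose awards depend only on the order of shares and the lengths of rounds. Let $p$ be the probability that a share solves a block. Risk is the variance of a miner's income, relative to paying each block to its finder. If accounts are settled every round and no miner of any size may gain by holding back shares, the least risk is exactly $\sqrt p$, and a single explicit scheme attains it. We also find the unique optimum for settlement every $L$ rounds. For fixed $L$ and $p\to0$, its risk has order $p^{1-2^{-L}}$. This order cannot be improved even if the pool only has to deter one miner from a costly delay of one period. In the same regime, imposing absolute redistribution, or relative redistribution with zero awards staying zero, replaces $L$ by $L-1$ in the exponent. Ignoring the order of shares within rounds, or bounding the gain from pool hopping, keeps risk bounded away from zero.
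\end{abstract}
\textit{Keywords:} Mining pools, incentive compatibility, risk sharing, fairness, mechanism design.

\noindent\textit{JEL Classification: D47, D63, D81, D82.}

\noindent\rule[0.5ex]{1\columnwidth}{1pt}

\section{Introduction}

In Bitcoin \citep{nakamoto} and other Proof-of-Work blockchains, the reward for a block goes to whoever solves its puzzle. A small miner may wait years for such a payment, so miners join \emph{pools}. Members prove their work by reporting solutions to an easier puzzle, called \emph{shares}. With a small probability $p$, a share also solves the original puzzle. It is then a \emph{full solution}, which earns the pool a reward and ends a \emph{round}. A \emph{reward sharing scheme} divides the pool's rewards among the shares.

\subsection{Insurance and Strategic Reporting}

The purpose of a scheme is to reduce the variance of miners' income. Within a round, the proportional scheme does this best. However, a miner who finds a full solution under that scheme may prefer to hold it back while she collects more shares. \cite{schrijvers} identified this problem and designed a scheme that removes it by paying the finder a bonus. The bonus brings much of the risk back. As $p\to0$, their scheme retains about $26\%$ of the variance that results from paying every block to its finder (Example~\ref{ex:known}).

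\cite{chp} introduced an axiomatic framework in which awards are attached to shares and may depend on the order of shares and on several rounds. They characterized the round based schemes that satisfy two fairness axioms, \emph{absolute} and \emph{relative redistribution}, which govern what happens when a full solution is delayed by one share. They also observed that the scheme of Schrijvers et al.\ violates both axioms. This raises three questions. How much insurance can an incentive compatible scheme give? Do the order of shares and the use of several rounds help? And what does fairness cost?

\subsection{Our contribution}

We answer these questions for a single pool whose members mine at fixed rates and choose when to report. Schemes are budget balanced over $L$ rounds, and they ignore identities, hash values and clock times. The \emph{risk} of a scheme is the variance of a miner's income divided by its variance when each block is paid to its finder. This ratio is the same for all miners.

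First, we require that no miner, whatever her size, can gain from any reporting strategy, even if waiting is free. We characterize all such schemes for one round (Theorem~\ref{thm:char}), and we find the unique scheme of least risk for every $L$ and $p$ (Theorem~\ref{thm:opt}). It treats the rewards as a pot and promises each arriving share a prescribed fraction of what is left. For one round its risk is exactly $\sqrt p$. At $p=10^{-6}$ this is $0.001$, against $0.26$ for the scheme of Schrijvers et al. To come within a constant factor of the risk attainable without incentive constraints, $\Theta(\log\log(1/p))$ rounds are necessary and sufficient (Corollary~\ref{cor:loglog}).

Second, we show that the orders of magnitude do not depend on this strong incentive requirement. The lower bounds persist if the pool only has to deter a miner of one fixed size from delaying a full solution for one period, at a cost to her of order $p$. Under this weak requirement we also determine the cost of fairness, of ignoring order, and of limiting pool hopping (Theorem~\ref{thm:weak} and Table~\ref{tab:main}). Fairness costs one round, provided that relative redistribution is understood to keep zero awards at zero. Without the order of shares, no fixed number of rounds brings risk to zero.

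\begin{table}[h]
\centering
\caption{Order of the least risk for fixed $L$ and $p\to0$. The last three rows hold under both the strong and the weak incentive requirement.}\label{tab:main}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
Requirements & $L=1$ & $L=2$ & general $L\ge2$\\ \hline
None & $p\ln(1/p)$ & $p$ & $p$\\
Incentives & $p^{1/2}$ & $p^{3/4}$ & $p^{1-2^{-L}}$\\
Incentives and either redistribution axiom & $1$ & $p^{1/2}$ & $p^{1-2^{-(L-1)}}$\\
Incentives, and order blindness or bounded hopping & $1$ & $1$ & $1$\\ \hline
\end{tabular}
\end{table}

Third, we consider long-lived pools that need not settle periodically, but whose balance must stay in a band of fixed width $K$ blocks. Under either incentive requirement the least risk has order $p^{1-2^{-k}}$, where $k=\lfloor K\rfloor+1$ (Theorem~\ref{thm:float}).

\subsection{Related Literature}

The closest work is \cite{schrijvers}. We take from it the test of a one-period delay and the idea of making the finder a residual claimant. Its main model uses only the numbers of shares that miners report. The description of schemes by awards to ordered shares, and the two fairness axioms, are due to \cite{chp}.

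Incentives under pay-per-last-$N$-shares (PPLNS) and its variants are studied by \cite{schrijvers}, \cite{zolotavkin} and \cite{lazos}. Our reporting game is that of Lazos et al.\ without miners outside the pool. \cite{doger} compute the gains from withholding and hopping under the schemes used in practice. These papers analyze particular schemes, whereas we optimize over a class of schemes.

Optimal schemes for miners who report honestly are studied by \cite{fisch}, for discounted utility, and by \cite{rs}, for variance. The geometric schemes of \cite{rosenfeld} and Fisch et al.\ favor the most recent shares. Our optimal scheme is also geometric within a round, but it favors the earliest ones. Rosenfeld's hopping immunity theorem says that a hopping-proof scheme which divides a fixed reward within each round must pay only the finder. Theorem~\ref{thm:weak}(iii) is a counterpart for delay-proof schemes with any fixed number of rounds and any fixed bound on hopping. The optimization step in Theorem~\ref{thm:opt} is a quadratic version of consumption under an uncertain lifetime \citep{yaari}. Exponents involving $2^{-L}$ are familiar from batched bandit problems \citep{perchet}.

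Section~\ref{sec:model} gives the model and Section~\ref{sec:axioms} the axioms. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} discusses their scope. The longer proofs are in the Appendix.

\section{Model and notation}\label{sec:model}

The pool settles its accounts after $L\ge1$ rounds. Each round consists of some number of \emph{partial solutions} followed by one full solution, and all of these are shares. The reward for a block, net of a fixed fee, is normalized to $1$. A \emph{history} is a list $H=(n_1,\dots,n_L)$ of positive round lengths. A share $s$ is identified by its round $r$ and its \emph{rank} $\rho(s)\in\{1,\dots,n_r\}$. The \emph{record} at a given moment is the sequence of types, partial or full, of the shares reported so far. The \emph{extension} of $H$ at round $r$ replaces $n_r$ by $n_r+1$. All shares keep their ranks, so the share of rank $n_r$ becomes a partial solution.

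\begin{definition}
A \emph{scheme} $\alpha$ assigns an award $\alpha(s,H)\ge0$ to every share $s$ of every history $H$, in such a way that $\sum_s\alpha(s,H)=L$.
\end{definition}

A scheme may depend on $p$. For $L=1$ we obtain, up to normalization, the schemes that satisfy round based rewards, fixed total reward, budget limit and ordinality in \citet[Lemmas 1 and 2]{chp}.

Mining takes place in discrete periods. In each period one share is found. It is a full solution with probability $p\in(0,1)$, and it belongs to a given miner of \emph{size} $q\in(0,1)$ with probability $q$. All these draws are independent. The other miners are \emph{honest}, meaning that their shares are recorded at once. The given miner, who may stand for a coalition, sees the record. At the end of each period she may report any of the shares she holds, in any order. When a full solution is reported, the round ends and all unreported shares become void. Her \emph{income} is the sum of the awards to her shares. The game ends almost surely, whatever she does.

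Unless a deviation is specified, expectations refer to honest play. The round lengths are then independent, each equal to $n$ with probability $p(1-p)^{n-1}$. Given $H$, the miner owns each share independently with probability $q$. Her income therefore has mean $qL$ and variance $q(1-q)\,\E\sum_s\alpha(s,H)^2$.

\begin{definition}
The \emph{risk} of a scheme is $V(\alpha)=\frac1L\,\E\sum_s\alpha(s,H)^2$.
\end{definition}

Minimizing risk thus minimizes the variance of every miner's income from the $L$ rounds.

\begin{example}\label{ex:known}
The \emph{solo} scheme pays $1$ to each full solution and has risk $1$.

Equal division among all $T=n_1+\dots+n_L$ shares minimizes $\sum_s\alpha(s,H)^2$ in every history. Its risk is $L\,\E[1/T]$, which is at least $p$ by Jensen's inequality. Hence every scheme has risk at least $p$. For $L=1$ equal division is the \emph{proportional} scheme, with risk $\frac{p}{1-p}\ln\frac1p$. For $L\ge2$ its risk is at most $L\,\E[1/(T-1)]=Lp/(L-1)$.

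The scheme of \cite{schrijvers} has $L=1$. In a round of length $n$ it pays $\min\{p,1/n\}$ to every share, and a bonus $\max\{1-pn,0\}$ to the full solution. As $p\to0$, its risk tends to $\int_0^1(1-x)^2e^{-x}\,dx=1-2/e$.
\end{example}

\section{Axioms}\label{sec:axioms}

We use a strong incentive axiom for the schemes we construct, and a weak one to extend the lower bounds.

\medskip
$\bullet$ \textbf{Incentive compatibility:} For every $q\in(0,1)$, no reporting strategy gives a miner of size $q$ an expected income above $qL$.
\medskip

Honest reporting completes the $L$ rounds as early as possible. Under this axiom it therefore remains optimal if each period has a cost.

For the weak axiom, suppose that a miner has been honest so far and has just found a full solution. In a \emph{one-period delay}, she keeps it for one period. If the round is then still running, she reports any partial solution she has just found, and then a full solution. She is honest afterwards. Fix $q\in(0,1)$ and $c\ge0$.

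\medskip
$\bullet$ \textbf{$(q,c)$-delay-proofness:} Whatever the record, and whichever of the recorded shares she owns, a one-period delay raises the expected income of a miner of size $q$ by at most $cp$.
\medskip

Here $cp$ is the cost of waiting. \cite{schrijvers} charge the miner her mean income per period, which corresponds to $c=q$. Each of the situations above has positive probability, so an incentive compatible scheme is $(q,c)$-delay-proof for all $q$ and $c$.

The next two axioms are from \cite{chp}. They apply to every history $H$, every round $r$ with $n_r\ge2$, and the extension $H'$ of $H$ at $r$.

\medskip
$\bullet$ \textbf{Absolute redistribution:} The difference $\alpha(s,H)-\alpha(s,H')$ is the same for all shares $s$ in round $r$ of $H$.

\medskip
$\bullet$ \textbf{Relative redistribution:} There is a $\theta\ge0$, which may depend on $H$ and $r$, such that $\alpha(s,H')=\theta\,\alpha(s,H)$ for all shares $s$ in round $r$ of $H$.

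\begin{remark}
Can et al.\ state relative redistribution as an equality of ratios between nonzero awards. Our form also requires a zero award to stay zero, as it does in all of their relative fair schemes. Our proofs use this.
\end{remark}

The last two axioms limit how much the position of a share may matter. In the second, $h\ge1$ is a constant, and $p$ is the expected value of a share to a miner who works alone.

\medskip
$\bullet$ \textbf{Order blindness:} Partial solutions of the same round receive equal awards.

\medskip
$\bullet$ \textbf{$h$-bounded hopping:} After every unfinished record, the expected award of the next share is at most $hp$.
\medskip

Call $\alpha$ a \emph{posted price} scheme if the award of each share depends only on the record up to and including that share. The strong incentive axiom forces this form.

\begin{lemma}\label{lem:posted}
Every incentive compatible scheme is a posted price scheme.
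\end{lemma}
\begin{proof}
See Appendix~\ref{app:posted}.
\end{proof}

The weak axiom forces an approximate version. Once the finder's award is small, earlier shares can lose only a little of their value over the next $o(1/p)$ periods.

\begin{lemma}\label{lem:persist}
Let $p\le1/2$, and let $\alpha$ be a $(q,c)$-delay-proof scheme that never awards more than $b$ in total to one round. Fix a round $r$ and the lengths of the earlier rounds. Given that round $r$ has length $n$, let $\varphi_n$ be the expected award of its full solution, and let $A_E(n)$ be the expected total award of a set $E$ of shares. If $m\le n$ and every share of $E$ is in an earlier round or has rank less than $m$ in round $r$, then
$$A_E(n)\ \ge\ A_E(m)-\frac{\varphi_m+2(b+c)\,p\,(n-m)}{q}.$$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:persist}.
\end{proof}

\section{Incentive compatible reward sharing schemes}\label{sec:results}

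\subsection{A single round}

Let $L=1$, so that a history is a single length $n$. A sequence $1=\varphi_1\ge\varphi_2\ge\dots\ge0$ defines the scheme
\begin{equation}\label{eq:posted}
\alpha(s,n)=\begin{cases}\varphi_{\rho(s)}-\varphi_{\rho(s)+1}&\text{if }\rho(s)<n,\\ \varphi_n&\text{if }\rho(s)=n.\end{cases}
\end{equation}
Each partial solution is paid a price determined by its rank, and the finder takes the rest. Before its type is known, a share that will have rank $n$ is worth
$$e_n=p\varphi_n+(1-p)(\varphi_n-\varphi_{n+1})=\varphi_n-(1-p)\varphi_{n+1}.$$

\begin{theorem}\label{thm:char}
For $L=1$, a scheme is incentive compatible if and only if it has the form~\eqref{eq:posted} with $e_1\ge e_2\ge\cdots$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:char}.
\end{proof}

\begin{corollary}
For $L=1$, an incentive compatible scheme that satisfies absolute or relative redistribution pays at most two shares in any history. Its risk is therefore at least $1/2$.
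\end{corollary}
\begin{proof}
An extension of a round of length $n$ leaves the awards of ranks below $n$ unchanged, and lowers that of rank $n$ by $\varphi_{n+1}$. Absolute redistribution at $n=2$ gives $\varphi_3=0$. Under relative redistribution, either the scheme is solo, or there is a first rank $i$ with a positive price. In the second case $\theta=1$ at $n=i+1$, so $\varphi_{i+2}=0$. Then only the finder is paid if $n\le i$, and only ranks $i$ and $i+1$ can be paid otherwise.
\end{proof}

\subsection{The scheme of least risk}

A \emph{pot} consists of an initial amount, a run of consecutive rounds, and fractions $f_r,g_r\in[0,1]$ for each of these rounds, with $g_r=1$ in the last one. Each partial solution reported in round $r$ is awarded the fraction $f_r$ of what remains in the pot. The full solution is awarded the fraction $g_r$. A \emph{pot scheme} has one pot of size $L$ that runs over all rounds. Awards are paid at settlement, so the manager needs no capital.

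\begin{prop}\label{prop:pot}
Whatever strategy a miner of size $q$ follows, the honest miners receive in expectation at least the fraction $1-q$ of any pot. In particular, every pot scheme is incentive compatible.
\end{prop}
\begin{proof}
Suppose that $x$ remains in the pot during round $r$, and that the miner holds $m$ partial solutions. Put $y=x(1-f_r)^m$ if she holds no full solution, and $y=x(1-f_r)^m(1-g_r)$ otherwise. Thus $y\le x$ is what would remain if she reported everything, partial solutions first. Let $\Psi$ be the amount awarded so far to honest miners, plus $(1-q)y$.

If she reports a partial solution, $y$ is unchanged. If she reports a full solution, her other shares become void, and $y$ does not fall.

Now let a new share be found, and condition on its type. If it is partial, $y$ falls by $f_ry$ whoever finds it, and honest miners receive $(1-q)f_rx$ in expectation. If it is full, $y$ falls by at most $g_ry$, and they receive $(1-q)g_rx$ in expectation. Since $y\le x$, the process $\Psi$ is a bounded submartingale. It starts at $1-q$ times the initial amount, because she holds nothing when a round begins. It ends at the amount awarded to honest miners.
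\end{proof}

Put $u_0=1$. For $j\ge1$, let $u_j$ be the solution in $(0,u_{j-1})$ of
\begin{equation}\label{eq:rec}
\frac{u_j}{1-u_j}=p\,u_{j-1}+(1-p)\,u_j,
\end{equation}
and let $v_j$ be the common value of the two sides. The solution exists and is unique, since the equation can be written as $u_j^2/(1-u_j)=p(u_{j-1}-u_j)$. In particular $v_1=\sqrt p$.

The \emph{square root scheme} is the pot scheme in which every share takes the fraction $u_j$ of what remains, where $j$ is the number of full solutions still to come after that share. That is, $f_r=u_{L-r+1}$ and $g_r=u_{L-r}$. For $L=1$ it is the scheme~\eqref{eq:posted} with $\varphi_n=(1+\sqrt p)^{-(n-1)}$. The following is our first main result.

\begin{theorem}\label{thm:opt}
For every $L\ge1$ and $p\in(0,1)$, the square root scheme is the unique incentive compatible scheme of least risk. Its risk is $V_L^*=Lv_L$. In particular $V_1^*=\sqrt p$, and for fixed $L$,
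$$V_L^*=(1+o(1))\,L\,p^{1-2^{-L}}\qquad\text{as }p\to0.$$
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

The exponents come from a simple trade-off. Spreading a unit pot over about $t$ shares contributes $1/t$ to the sum of squared awards. With probability about $pt$, the round ends before the pot is spent. In the last round the finder then takes a large amount, and $1/t+pt$ is smallest at $t=p^{-1/2}$. In an earlier round the remainder is carried over instead. The trade-off becomes $1/t+pt\,v_{j-1}$, whose minimum has order $\sqrt{p\,v_{j-1}}$.

\begin{corollary}\label{cor:loglog}
Let $p\le1/4$ and $J=\lceil\log_2\log_2(1/p)\rceil$. Then $V_L^*/p\ge(p^{-2^{-L}}-1)/2$, so $V_L^*=O(p)$ requires $L\ge J-O(1)$. Conversely, $V_L^*\le12p$ whenever $L\ge2J$, and $V_L^*/p\to1$ whenever $L/J\to\infty$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

Every scheme satisfies $\E\sum_s(\alpha(s,H)-p)^2=L(V(\alpha)-p)$. By the Cauchy--Schwarz inequality, $\frac1L\E\sum_s|\alpha(s,H)-p|\le\sqrt{V(\alpha)/p-1}$. So when $L/J\to\infty$, the square root scheme is close on average to paying every share its full expected value $p$, although the manager bears no risk.

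\subsection{Fairness, order and hopping}

Lemma~\ref{lem:posted} relies on very large miners for whom waiting is free. Our second main result needs neither assumption.

\begin{theorem}\label{thm:weak}
Fix $L\ge1$, $q\in(0,1)$, $c\ge0$ and $h\ge1$. As $p\to0$, the infimum of risk over $(q,c)$-delay-proof schemes is
\begin{enumerate}[(i)]
\item $\Theta\big(p^{1-2^{-L}}\big)$ with no further requirement;
\item $\Theta\big(p^{1-2^{-(L-1)}}\big)$ if absolute redistribution, relative redistribution, or both are required;
\item $\Theta(1)$ if order blindness or $h$-bounded hopping is required.
\end{enumerate}
The implied constants depend only on $L,q,c,h$. In each case an incentive compatible scheme attains the stated order.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

The scheme for (ii) is a pot scheme that pays a full solution as it would a partial one. It cannot make the last finder a residual claimant, and this is why one round is lost.

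\subsection{Pools with a bounded balance}

Instead of settling frequently, a pool may run for a long time and limit its reserves and debts. Its \emph{balance} after round $r$ is $r$ minus the total award to the shares of rounds $1,\dots,r$. A scheme has \emph{float} $K$ if one interval of length $K$ contains the balance for all $r=0,\dots,L$ and all histories. Float $0$ is the fixed total reward axiom of \cite{chp}. Any scheme that divides each block among the shares of the last $k$ rounds has float $k-1$.

\begin{theorem}\label{thm:float}
Fix $K\ge0$, $q\in(0,1)$, $c\ge0$ and $h\ge1$, and let $k=\lfloor K\rfloor+1$. As $p\to0$, uniformly in $L\ge p^{-1/2}$, the infimum of risk over $(q,c)$-delay-proof schemes with float $K$ is $\Theta\big(p^{1-2^{-k}}\big)$. This order is attained by an incentive compatible scheme that divides each block, when it is found, among the shares of the last $k$ rounds. The infimum is $\Theta(1)$ if order blindness or $h$-bounded hopping is also required.
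\end{theorem}
\begin{proof}
See Appendix~\ref{app:float}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In our model, honest reporting is compatible with vanishing risk even within one round, provided that awards use the order of shares. Up to constants, each further round replaces the ratio of the least risk to $p$ by its square root, and either fairness axiom costs one such step.

The results have three limitations. First, miners choose when to report, but not where or how much to mine. For fixed $L$ and small $p$, the square root scheme pays early shares far more than late ones, and so invites hopping. Theorem~\ref{thm:weak}(iii) shows that no delay-proof scheme with fixed $L$ and vanishing risk can keep hopping bounded. Second, the lower bounds require the incentive condition in every situation, including unlikely ones. They say nothing about approximate equilibria. Third, we do not cover schemes that use identities, hash values or an external clock. Nor does Theorem~\ref{thm:float} constrain PPLNS with a window of order $1/p$, whose float grows without bound as $p\to0$. The sharp constants in Theorems~\ref{thm:weak} and~\ref{thm:float} remain open.

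\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:posted}}\label{app:posted}

\begin{proof}
Take an unfinished record $w$ with last share $s$. Let $\bar\alpha$ be the expected award of $s$ given $w$, and let $H_0$ be any history that continues $w$. Consider the event that the first shares found form $w$, that $s$ belongs to an honest miner, and that all earlier shares belong to the strategic miner. This event has positive probability. Conditional on it, honesty gives her at most $L-\bar\alpha$ in expectation.

Let her deviate only on this event, as follows. She waits until she holds enough shares to complete the current round with the length prescribed by $H_0$, and then reports exactly those shares. She does the same in each later round. If another miner finds a share, she abandons the plan and reports everything.

Let $\tau$ be the number of periods the plan takes if all further shares are hers. It depends only on the types of the shares found, it is finite almost surely, and its law does not depend on $q$. With probability $\E[q^\tau]$ the plan succeeds, and she owns every share of $H_0$ except $s$. Incentive compatibility gives
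$$\E[q^\tau]\,\big(L-\alpha(s,H_0)\big)\le L-\bar\alpha.$$
Letting $q\to1$ yields $\alpha(s,H_0)\ge\bar\alpha$. But $\bar\alpha$ is an average of the numbers $\alpha(s,H_0)$ in which every continuation $H_0$ has positive weight. Hence they all equal $\bar\alpha$.
\end{proof}

\section{Proof of Lemma \ref{lem:persist}}\label{app:persist}

\begin{proof}
Compare expected awards when round $r$ has length $j$ and when it has length $j+1$. Consider the shares that precede rank $j$, including those of earlier rounds. Let $G_j$ be the total gain of those whose expected award rises, and $\Lambda_j$ the total loss of the others. Let $z_j$ be the expected award of rank $j$ when the length is $j+1$. Let $F_j$ be the expected total award of the later rounds when the length is $j$. Budget balance gives
\begin{equation}\label{eq:budget}
G_j-\Lambda_j+z_j+(\varphi_{j+1}-\varphi_j)+(F_{j+1}-F_j)=0.
\end{equation}

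Suppose that the miner owns exactly the shares whose expected award rises, finds a full solution that would have rank $j$, and delays it for one period. With probability $p$ another full solution is found. The round then has length $j$, and she loses at most $\varphi_j\le b$. Otherwise a partial solution takes rank $j$, and it is hers with probability $q$. In that case her expected gain is
$$\Gamma=G_j+qz_j+(\varphi_{j+1}-\varphi_j)+q(F_{j+1}-F_j)=q\Lambda_j+(1-q)(G_j+\varphi_{j+1}-\varphi_j),$$
where we used~\eqref{eq:budget}. Delay-proofness gives $(1-p)\Gamma-pb\le cp$, and so $\Gamma\le2(b+c)p$. Since $G_j\ge0$,
$$q\Lambda_j\le2(b+c)p+(1-q)(\varphi_j-\varphi_{j+1}).$$
For $j\ge m$ we have $A_E(j)-A_E(j+1)\le\Lambda_j$. Summing over $j=m,\dots,n-1$ and using $\varphi_n\ge0$ proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:char}}\label{app:char}

\begin{proof}
Total awards are fixed, so a deviation is profitable exactly when it lowers the expected income of the honest miners.

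\textbf{If part.} Suppose that the next rank is $n$ and that the miner holds $m$ partial solutions. Put $y=\varphi_{n+m}$ if no full solution has been found, and $y=0$ otherwise. Her reports do not change $y$. While no full solution has been found, the next share turns $y$ into $\varphi_{n+m+1}$ with probability $1-p$ and into $0$ otherwise. So $y$ falls by $e_{n+m}$ in expectation, while honest miners receive $(1-q)e_n\ge(1-q)e_{n+m}$ in expectation. After a full solution has been found, $y$ stays at $0$. Hence the amount awarded to honest miners plus $(1-q)y$ is a bounded submartingale. It starts at $1-q$ and ends at their income.

\textbf{Only if part.} By Lemma~\ref{lem:posted}, a partial solution of rank $i$ has a fixed price $a_i\ge0$. Budget balance gives~\eqref{eq:posted} with $\varphi_n=1-\sum_{i<n}a_i$. Suppose that the miner finds a partial solution that would have rank $n$. If she reports it, the honest miners expect the further amount
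$$(1-q)\varphi_{n+1}=(1-q)\big(e_{n+1}+(1-p)\varphi_{n+2}\big).$$
Suppose instead that she waits one period, then reports all she holds, partial solutions first, and is honest afterwards. With probability $1-q$ an honest share takes rank $n$. With probability $1-p$ the round continues with $n+1$ shares recorded. The honest miners thus expect $(1-q)\big(e_n+(1-p)\varphi_{n+2}\big)$. Incentive compatibility gives $e_n\ge e_{n+1}$.
\end{proof}

\section{Proofs of Theorem \ref{thm:opt} and Corollary \ref{cor:loglog}}\label{app:opt}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
The square root scheme is incentive compatible by Proposition~\ref{prop:pot}. By Lemma~\ref{lem:posted}, it suffices to show that it is the unique posted price scheme of least risk.

Take any posted price scheme. After $t$ shares, let $x_t$ be $L$ minus their total award, and let $j_t$ be the number of full solutions still to come. Let $Z_t$ be the sum of the squared awards of these $t$ shares, plus $v_{j_t}x_t^2$, where $v_0=0$. All these quantities are determined by the record. We stop the process when $j_t=0$, at which point $x_t=0$.

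Suppose that $x_t=x$, that the next share is awarded $a$, and that $j$ full solutions remain after it. If $j\ge1$, then $v_j=u_j/(1-u_j)$ gives
\begin{equation}\label{eq:square}
a^2+v_j(x-a)^2=u_jx^2+(1+v_j)(a-u_jx)^2.
\end{equation}
If $j=0$, budget balance forces $a=x$, and~\eqref{eq:square} holds again. Now $j=j_t-1$ with probability $p$, and $j=j_t$ otherwise. By~\eqref{eq:rec},
$$\E[Z_{t+1}-Z_t\mid\text{record}]\ \ge\ \big(pu_{j_t-1}+(1-p)u_{j_t}-v_{j_t}\big)x_t^2=0,$$
with equality exactly when $a=u_jx$ for both types of the next share.

So $Z_t$ is a bounded submartingale that starts at $L^2v_L$ and ends at $\sum_s\alpha(s,H)^2$. Therefore $V(\alpha)\ge Lv_L$. Every record has positive probability, so equality holds exactly when $a=u_jx$ throughout. This is the square root scheme.

For the asymptotics, put $w_j=u_j/p$, so that $w_0=1/p$. For $j\ge1$, equation~\eqref{eq:rec} reads
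\begin{equation}\label{eq:w}
w_{j-1}=w_j+\frac{w_j^2}{1-u_j},\qquad\text{where } u_j\le u_1=\frac{\sqrt p}{1+\sqrt p}\le\frac12.
\end{equation}
Thus $w_j^2\le w_{j-1}$ and $1+2w_{j-1}\le(1+2w_j)^2$. By induction,
\begin{equation}\label{eq:wbounds}
\tfrac12\big(p^{-2^{-j}}-1\big)\le w_j\le p^{-2^{-j}}.
\end{equation}
For fixed $j\ge1$ and $p\to0$ we have $w_j\to\infty$ and $u_j\to0$. Then~\eqref{eq:w} gives $w_j=(1+o(1))\sqrt{w_{j-1}}$. Hence $u_j$ and $v_j$ are both $(1+o(1))\,p^{1-2^{-j}}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:loglog}]
We have $V_L^*/p=Lw_L/(1-u_L)$, so the first claim follows from~\eqref{eq:wbounds}. The same bounds give $w_j\le2$ for $j\ge J$. By~\eqref{eq:w}, for $j>J$,
$$\frac1{w_j}-\frac1{w_{j-1}}\ge\frac1{1+w_j}\ge\frac13.$$
Hence $w_{J+i}\le3/i$ for $i\ge1$. If $L\ge2J$, this gives $V_L^*/p\le6L/(L-J)\le12$. Using the displayed inequality once more,
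$$\frac1{w_L}\ge\sum_{i=1}^{L-J}\frac1{1+3/i}\ge L-J-3\ln(L+1).$$
If $L/J\to\infty$, it follows that $\limsup Lw_L\le1$ and $u_L\to0$. Since $V_L^*\ge p$ by Example~\ref{ex:known}, we get $V_L^*/p\to1$.
\end{proof}

\section{Proof of Theorem \ref{thm:weak}}\label{app:weak}

We prove the lower bounds in a setting that also covers Theorem~\ref{thm:float}. Let $\alpha$ be $(q,c)$-delay-proof, and fix a \emph{window} of $k$ consecutive rounds. Assume that there are constants $0<a\le1\le b$ such that, in every history,
\begin{equation}\label{eq:window}
\text{each round receives at most $b$, and the window receives at least $a$.}
\end{equation}
For Theorem~\ref{thm:weak} the window consists of all rounds, with $k=b=L$ and $a=1$. We write $X\gtrsim Y$ if $X\ge\kappa Y$ for all $p\le p_0$, where $\kappa,p_0>0$ depend only on $k,a,b,q,c,h$.

A \emph{prefix} $\mathbf n=(n_1,\dots,n_{r-1})$ lists the lengths of the completed rounds. Conditional on $\mathbf n$, let $\mu(\mathbf n)$ be the expected total award of the completed rounds of the window. Let $Q(\mathbf n)$ be the expected sum of squared awards in its remaining rounds.

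For $d\in(0,1]$ define
$$\eta=\frac{qd}{12},\qquad\gamma=\frac{\eta}{2(b+c)},\qquad\pi=\frac\gamma8,\qquad\delta(d)=\frac{\pi d}6,\qquad M=\Big\lfloor\frac\gamma p\Big\rfloor.$$
Assume $p\le\gamma/4$. Let $N$ be the length of round $r$, and let $I$ be the set of integers in $[M/2,M]$. Since $\gamma/2\le pM\le1/2$, we have
\begin{equation}\label{eq:prob}
\Pr(N=n)\ge p/2\ \text{ for } n\le M,\qquad \Pr(N\in I)\ge pM/4\ge\pi.
\end{equation}

The next lemma describes what can happen when a round is short. The finder takes a large award, or the window's rewards are mostly still to be awarded, or the first few shares hold a large amount that they keep in longer rounds.

\begin{lemma}\label{lem:three}
Suppose that round $r$ is in the window and $\mu(\mathbf n)\le\delta(d)$. Then every positive integer $m\le M/2$ satisfies at least one of the following:
\begin{enumerate}[(a)]
\item $\varphi_m\ge\eta$;
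\item $\mu(\mathbf n,m)\le d$;
\item for every $n\in I$, ranks $1,\dots,m-1$ of round $r$ have expected total award at least $d/6$ given $N=n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that (a) and (b) fail. Let $O$ be the set of shares in the completed rounds of the window, and let $X$ be the set of ranks $1,\dots,m-1$ of round $r$. For $E\in\{O,X\}$ and $n\in I$, Lemma~\ref{lem:persist} gives
$$A_E(n)\ge A_E(m)-2\eta/q=A_E(m)-d/6.$$
Hence $\pi d/6\ge\mu(\mathbf n)=\E A_O(N)\ge\pi(A_O(m)-d/6)$, so $A_O(m)\le d/3$. Also $\varphi_m<\eta\le d/3$. Since
$$d<\mu(\mathbf n,m)=A_O(m)+A_X(m)+\varphi_m,$$
we get $A_X(m)>d/3$. Thus $A_X(n)\ge d/6$ for all $n\in I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
\textbf{A recursion.} Put $d_0=a/2$ and $d_j=\delta(d_{j-1})$. Call a prefix \emph{$j$-light} if exactly $j$ rounds of the window remain, all rounds before them are completed, and $\mu(\mathbf n)\le d_j$. Let $Q_j$ be the smaller of $1$ and the infimum of $Q$ over $j$-light prefixes. By~\eqref{eq:window} there is no $0$-light prefix, so $Q_0=1$. Every prefix that ends just before the window has $\mu=0$ and is $k$-light. The expected sum of squared awards in the window is therefore at least $Q_k$.

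Fix $j\ge1$ and a $j$-light prefix $\mathbf n$, and apply Lemma~\ref{lem:three} with $d=d_{j-1}$. Let $t\le M/2$ be a positive integer. If (c) holds for some $m\le t$, then~\eqref{eq:prob} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:early}
Q(\mathbf n)\ge\frac{\pi d^2}{36\,t}.
\end{equation}
Otherwise each $m\le t$ satisfies (a) or (b). Given $N=m$, the finder contributes at least $\eta^2$ in case (a), and the later rounds of the window contribute at least $Q_{j-1}$ in case (b). By~\eqref{eq:prob},
\begin{equation}\label{eq:late}
Q(\mathbf n)\ge\tfrac12\,tp\,\eta^2\,Q_{j-1}.
\end{equation}

\textbf{Lower bound in (i).} Take $t=\lceil p^{2^{-j}-1}\rceil$, which is at most $M/2$ for small $p$. Then
$$Q_j\gtrsim\min\big\{p^{1-2^{-j}},\ p^{2^{-j}}Q_{j-1}\big\}.$$
Induction from $Q_0=1$ gives $Q_j\gtrsim p^{1-2^{-j}}$ for all $j\le k$.

\textbf{Lower bound in (iii).} Under order blindness, each partial solution receives at most $b/(M-1)$ when $N=M$. So (c) requires $m-1\ge d(M-1)/(6b)$, and we take $t=\lfloor d(M-1)/(6b)\rfloor$.

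Under $h$-bounded hopping, the expected total award of the ranks below $m$ is at most $(m-1)hp$. So (c) requires $(m-1)hp\ge\pi d/6$, and we take $t=\lfloor\pi d/(6hp)\rfloor$.

In both cases $t\le M/2$, $tp\gtrsim1$, and (c) fails for all $m\le t$. Then~\eqref{eq:late} gives $Q_j\gtrsim Q_{j-1}$, and hence $Q_k\gtrsim1$.

\textbf{Lower bound in (ii).} Here the window consists of all $L$ rounds. It suffices to show $Q_1\gtrsim1$. The argument for (i), with $t=\lceil p^{2^{-(j-1)}-1}\rceil$ for $j\ge2$, then gives $Q_j\gtrsim p^{1-2^{-(j-1)}}$.

Fix a $1$-light prefix $\mathbf n$, so that round $r$ is the last round and (b) never holds. Let $y_i(n)$ be the award of rank $i$ when $N=n$. Thus $\varphi_n=y_n(n)$.

\emph{Absolute redistribution.} Take $m=\lceil2b/\eta\rceil$, which lies between $2$ and $M/2$ for small $p$. If (c) holds, then~\eqref{eq:early} with $t=m$ gives $Q(\mathbf n)\gtrsim1$. Otherwise $y_m(m)\ge\eta$, while some rank $i\le m$ has $y_i(m)\le b/m\le\eta/2$. Extensions preserve the difference between the awards of these two ranks. Hence $y_m(n)\ge\eta/2$ for all $n\ge m$, and $Q(\mathbf n)\ge\pi\eta^2/4$.

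\emph{Relative redistribution.} If (a) holds for all $m\le M/2$, then $Q(\mathbf n)\ge\lfloor M/2\rfloor p\eta^2/2\gtrsim1$. Otherwise let $m$ be the first integer at which (a) fails, so that (c) holds. If $m\le2$, we use~\eqref{eq:early} with $t=m$. If $m\ge3$, then $y_{m-1}(m-1)\ge\eta$. For each $n\in I$, repeated extension gives a $\theta\ge0$ with
$$y_i(n)=\theta\,y_i(m-1)\quad\text{for all } i\le m-1.$$
The awards $y_i(m-1)$ sum to at most $b$, so (c) implies $\theta\ge d/(6b)$. Hence $y_{m-1}(n)\ge\eta d/(6b)$ for all $n\in I$, and $Q(\mathbf n)\ge\pi\big(\eta d/(6b)\big)^2$.

\textbf{Upper bounds.} For (i), use Theorem~\ref{thm:opt}. For (iii), use the solo scheme. It is the pot scheme with $f_r=0$ and $g_r=1/(L-r+1)$. It is order blind, satisfies $1$-bounded hopping, and has risk $1$.

For (ii), take the pot scheme with $f_r=g_r=u_{L-r}$. An extension at round $r$ leaves the awards of the existing shares of that round unchanged, so both redistribution axioms hold. With $x$ in the pot and $j$ full solutions to come, the expected sum of the remaining squared awards is $Y_jx^2$. Here $Y_1=1$ and, for $j\ge2$,
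$$Y_j=u_{j-1}^2+(1-u_{j-1})^2\big(pY_{j-1}+(1-p)Y_j\big).$$
By~\eqref{eq:rec}, the unique solution is $Y_j=u_{j-1}$. The risk is therefore $Lu_{L-1}$, which is at most $Lp^{1-2^{-(L-1)}}$ by~\eqref{eq:wbounds}. All three schemes are incentive compatible by Proposition~\ref{prop:pot}.
\end{proof}

\section{Proof of Theorem \ref{thm:float}}\label{app:float}

\begin{proof}
\textbf{Lower bounds.} Under float $K$, the total award of any $j$ consecutive rounds differs from $j$ by at most $K$. So~\eqref{eq:window} holds for every window of $k$ rounds, with $b=K+1$ and $a=k-K\in(0,1]$. For small $p$ we have $L\ge k$, and there are $\lfloor L/k\rfloor\ge L/(2k)$ disjoint windows. The lower bounds for (i) and (iii) in Appendix~\ref{app:weak} apply to each of them, with constants that do not depend on $L$. Summing over the windows and dividing by $L$ gives both lower bounds.

\textbf{Upper bounds.} For each $r=1,\dots,L$, run a pot of size $1$ over the rounds $\max\{1,r-k+1\},\dots,r$, with the fractions of the square root scheme for that number of rounds. Award each share the sum of what it takes from these pots. Block $r$ pays for pot $r$ when it is found. Proposition~\ref{prop:pot} applies to every pot, so the scheme is incentive compatible. The first $r$ rounds receive all of the first $r$ pots and draw on at most $k-1$ others. Hence the scheme has float $k-1\le K$.

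By Theorem~\ref{thm:opt} and scaling, the expected sum of squared payments from pot $r$ is $v_{\min\{r,k\}}$, and $v_j\le v_1=\sqrt p$ for all $j\ge1$. Each share draws on at most $k$ pots. The Cauchy--Schwarz inequality and $L\ge p^{-1/2}$ now give
$$V(\alpha)\le\frac kL\big(Lv_k+k\sqrt p\big)\le kv_k+k^2p=O\big(p^{1-2^{-k}}\big).$$
Finally, the solo scheme has float $0$ and gives the upper bound in the last claim.
\end{proof}

\end{document}
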